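# The Exact Approximation Threshold of Learner-aware Teaching with Soft Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverse reinforcement learner with preferences of its own may learn more from a tailored demonstration than from an optimal one. For a maximum causal entropy learner with known soft preferences and $L^1$ penalties, Tschiatschek et al. (2019) formulated the choice of demonstration as a bi-level problem and applied a local method to it. We determine the smallest worst-case additive error with which this problem can be solved in polynomial time, assuming $\mathrm P\neq\mathrm{NP}$ and exact feature expectations. For one-hot reward features, and relative to a natural bound on the range of rewards, the threshold is
$$\Gamma(B)=\max_{0\le t<1}\;t\Big(1-\frac{4\operatorname{artanh}t}{B}\Big),\qquad B=\frac{2\gamma C_r}{1-\gamma}.$$
Here $\gamma$ is the discount factor and $C_r$ is the weight that the learner puts on imitation. One convex program comes arbitrarily close to this error, and improving on it by any constant is NP-hard. This holds for all fixed rational values of the discount factor and the penalty weights, when the features and the preference thresholds are part of the input.

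## 1 Introduction

In inverse reinforcement learning (IRL), a *teacher* shows a behavior and a *learner* tries to reproduce it. A learner who also has preferences will compromise between the two. For example, a delivery robot that dislikes crowded corridors may ignore a demonstration of the fastest route, although it would have copied a route that is almost as fast.

Tschiatschek, Ghosh, Haug, Devidze and Singla [1] introduced *learner-aware* teaching for this situation. They treat known preferences in two cases. Hard linear constraints lead to a linear program, which gives the best teacher exactly. Soft constraints lead to a non-convex bi-level problem. Their teacher for that case, Aware-BiL, is a local search that works well in experiments but has no guarantee.

In this paper, we ask how good a guarantee for soft constraints can be. The answer is an explicit function $\Gamma$ of a single parameter $B$. We also allow the efficient teacher an advantage: its learner weights imitation $\kappa\ge1$ times as heavily as the learner of the optimal teacher. The original problem is the case $\kappa=1$. With errors normalized as in Section 2, we prove the following for the $L^1$-penalized learner of [1].

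I. A teacher that solves one convex program has error at most $\Gamma(B)/\kappa$ on every instance, up to the accuracy of the solver (Section 4).

II. For all fixed rational $\gamma,C_r,C_c,\kappa$, an error below $\Gamma(B)/\kappa$ by any constant is NP-hard to guarantee. The instances have one decision, deterministic transitions, one-hot reward features and polynomially many preference features (Section 5.1).

III. For $C_r$ large enough, an error of $1/\kappa-\varepsilon$ is NP-hard to guarantee even when the learner has a single preference feature, or none (Section 5.2).

## 2 Problem Setting

**Environment.** We use the model of [1]. A finite Markov decision process (MDP) has discount factor $\gamma\in(0,1)$, reward features $\phi_r:\mathcal S\to[0,1]^{d_r}$ and preference features $\phi_c:\mathcal S\to[0,1]^{d_c}$. A policy $\pi$ has feature expectations $\mu_r(\pi)=\mathbb E\sum_{\tau\ge0}\gamma^\tau\phi_r(s_\tau)$, and $\mu_c(\pi)$ is defined likewise. Its reward is $R(\pi)=\langle w,\mu_r(\pi)\rangle$. We identify policies that induce the same distribution of trajectories.

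**Basic definitions.** The causal entropy and the corresponding divergence are
$$H(\pi)=-\mathbb E_\pi\sum_{\tau\ge0}\gamma^\tau\ln\pi(a_\tau|s_\tau),\qquad 
K(\pi\|\pi')=\mathbb E_\pi\sum_{\tau\ge0}\gamma^\tau\ln\frac{\pi(a_\tau|s_\tau)}{\pi'(a_\tau|s_\tau)}.$$

**A learner and a teacher.** The learner has a preference weight $C_c>0$ and thresholds $\delta\in\mathbb R^{d_c}_{\ge0}$. Put
$$F(\pi)=H(\pi)-C_c\,\big\|(\mu_c(\pi)-\delta)^+\big\|_1 .$$
Given demonstrated feature expectations $\hat\mu$, a learner with imitation weight $C$ responds with
$$\pi^{\mathsf L}\in\arg\max_\pi\;F(\pi)-C\,\|\mu_r(\pi)-\hat\mu\|_1. \tag{1}$$
For $C=C_r$, this is Eq. 3 of [1] with the slack variables eliminated.

The teacher knows the whole instance. It chooses a policy $\pi^{\mathsf T}$ and provides $\hat\mu=\mu_r(\pi^{\mathsf T})$. Let $\mathrm{OPT}(C)$ be the largest value of $R(\pi^{\mathsf L})$ that it can bring about. Then $\mathrm{OPT}(C_r)$ is the value of the bi-level problem in Section 4.2 of [1].

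**Measuring the error.** Define
$$h=\frac{\gamma}{1-\gamma},\qquad D=\max_{s,s'}\|\phi_r(s)-\phi_r(s')\|_1,\qquad M=hD\|w\|_\infty,\qquad B=hDC_r .$$
We assume $M>0$. The rewards of any two policies differ by at most $M$, so $M$ serves as the unit of error. Similarly, $B$ bounds how much the imitation term of (1) can vary when $C=C_r$. If the reward features are *one-hot*, meaning that each $\phi_r(s)$ is a standard basis vector, then $D=2$ and $B=2hC_r$.

A teacher has **error $e$ at factor $\kappa$** on a class of instances if, on each of them, the response of the learner with weight $\kappa C_r$ satisfies
$$R(\pi^{\mathsf L})\ge \mathrm{OPT}(C_r)-eM.$$
Every teacher has error $1$. Our results are stated in terms of
$$\Gamma(B)=\max_{0\le t<1}\;t\Big(1-\frac{4\operatorname{artanh}t}{B}\Big)\in(0,1).$$
This function is increasing, behaves like $B/16$ as $B\to0$, and tends to $1$ as $B\to\infty$.

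## 3 Learner Model

We first describe which policies can be taught. For $\alpha\in\mathbb R^{d_r}$, let
$$J_\alpha(\pi)=F(\pi)+\langle\alpha,\mu_r(\pi)\rangle .$$
The duality between $L^1$ penalties and bounded weights $\alpha$ is known [4], and it underlies the single-level reduction in [1]. We need the following quantitative form. A *$\xi$-maximizer* is a policy whose objective value is within $\xi$ of the maximum.

**Proposition 1.** *Each $J_\alpha$ has a unique maximizer $\pi_\alpha$, and*
$$J_\alpha(\pi)\le J_\alpha(\pi_\alpha)-K(\pi\|\pi_\alpha)\quad\text{for all }\pi. \tag{2}$$
*For a learner with weight $C$, the following hold.*

*(a) For every $\hat\mu\in\mathbb R^{d_r}$ there is an $\alpha$ with $\|\alpha\|_\infty\le C$ such that every $\xi$-maximizer $\pi$ of (1) satisfies $K(\pi\|\pi_\alpha)\le\xi$.*

*(b) If $\|\alpha\|_\infty\le C$ and the teacher demonstrates a $\xi$-maximizer of $J_\alpha$, then $K(\pi^{\mathsf L}\|\pi_\alpha)\le\xi$.*

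Taking $\xi=0$ gives
$$\mathrm{OPT}(C)=\max_{\|\alpha\|_\infty\le C}R(\pi_\alpha). \tag{3}$$
Part (a) covers every vector $\hat\mu$, so hand-picked finite sets of trajectories cannot do better.

Next, we relate $K$ to rewards. Let $\nu_\pi(s)=h^{-1}\sum_{\tau\ge1}\gamma^\tau\Pr_\pi(s_\tau=s)$, which is a probability distribution on states.

**Proposition 2.** *Let $t$ be the total variation distance between $\nu_\pi$ and $\nu_{\pi'}$. Then*
$$\|\mu_r(\pi)-\mu_r(\pi')\|_1\le hDt,\qquad K(\pi\|\pi')+K(\pi'\|\pi)\ge4t\operatorname{artanh}t,$$
*and $|R(\pi)-R(\pi')|\le Mt\le M\sqrt{K(\pi\|\pi')/2}$.*

Both propositions are proved in Appendix B.

## 4 An Efficient Learner-aware Teacher: Aware-Cvx

By (3), teaching amounts to choosing a weight vector from a box. The teacher Aware-Cvx chooses the largest multiple of the true weights that fits,
$$\alpha^*=\kappa C_r\,w/\|w\|_\infty,$$
and demonstrates a $\xi$-maximizer of $J_{\alpha^*}$.

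Both $J_\alpha$ and the objective of (1) are concave functions of the discounted state-action frequencies, which range over an explicit polytope. The ellipsoid method [5] therefore finds $\xi$-maximizers in time polynomial in the input size and $\log(1/\xi)$.

**Theorem 1.** *On every instance and for every $\kappa\ge1$, Aware-Cvx has error at most $\Gamma(B)/\kappa+\sqrt{\xi/2}$ at factor $\kappa$.*

The proof is in Appendix C.

**Comparison with learner-agnostic teaching.** Demonstrating an optimal policy does not give this guarantee. Consider one choice among three absorbing states with one-hot features and $w=(1,1-\eta,-1)$. Let the preferences charge $\theta$, $B/2$ and $0$ for the three choices, and let $\theta\to\infty$ and $\eta\to0$.

Demonstrating the first state leaves the odds of the second against the third at $e^{-B/2}$, whatever $\kappa$ is. Demonstrating the second raises them to $e^{B/2}$ already at weight $C_r$. The agnostic teacher's error is thus at least $\tanh(B/4)$ in the limit, which exceeds $\Gamma(B)$.

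## 5 Limits of Learner-aware Teaching under Known Constraints

We now show that no efficient teacher has a better guarantee than Aware-Cvx. In the problem $\mathrm{Gap}(\kappa,e)$, we are given an instance and a rational number $\vartheta$, and must distinguish
$$\text{YES: }\ \mathrm{OPT}(C_r)>\vartheta+eM\qquad\text{from}\qquad\text{NO: }\ \mathrm{OPT}(\kappa C_r)\le\vartheta .$$
An MDP has *one decision* if every action in every start state leads to absorbing states.

### 5.1 A Matching Lower Bound for All Parameters

**Theorem 2.** *Fix rationals $\gamma\in(0,1)$, $C_r,C_c>0$ and $\kappa\ge1$. Let $B=2hC_r$ and $0<\varepsilon<\Gamma(B)/\kappa$. Then $\mathrm{Gap}(\kappa,\Gamma(B)/\kappa-\varepsilon)$ is NP-hard. This holds for one-decision MDPs with deterministic transitions, one-hot reward features, two reward values and all thresholds equal to $h/2$. The dimensions $d_r$ and $d_c$ are part of the input.*

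**Corollary 1.** *Fix $\gamma,C_r,C_c,\kappa$ as in Theorem 2 and assume $\mathrm P\ne\mathrm{NP}$. On instances with one-hot reward features, the infimum of the errors at factor $\kappa$ of deterministic polynomial-time teachers is exactly $\Gamma(B)/\kappa$.*

The construction comes from the case of equality in Theorem 1. There, the optimal teacher's learner and the learner of Aware-Cvx must differ on a set $S$ of outcomes, whose probability is $(1+t)/2$ for the former and $(1-t)/2$ for the latter. They must agree conditionally on $S$ and conditionally on its complement.

We let $S$ encode a solution of a Label Cover instance. The preferences allow the learner to move mass from other high-reward outcomes into $S$ only if it also moves mass out of a low-reward outcome. A teacher who knows $S$ can encourage the first movement and obtain the second along with it. If the Label Cover instance has small value, the first movement is nearly impossible, and no demonstration does noticeably better than that of Aware-Cvx.

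The gap is large at the penalty weights and discount factor of Section 6.1 of [1].

**Corollary 2.** *Let $\gamma=0.99$, $C_r=5$ and $C_c=10$, and rescale rewards so that the worst policy earns $0$ and the best earns $1$. On the class of instances in Theorem 2, it is NP-hard to distinguish $\mathrm{OPT}(C_r)\ge0.99$ from $\mathrm{OPT}(C_r)\le0.02$.*

The proofs are in Appendix D. The dimension $d_r$ has to grow in these results, because $\lceil B/(4\varepsilon)\rceil^{d_r}$ convex programs suffice for error $\varepsilon$ (Appendix C).

### 5.2 A Lower Bound for Learners with at Most One Preference

Theorem 2 uses many preference features with positive thresholds. When $C_r$ is large, these are not needed.

**Theorem 3.** *Fix rationals $\gamma\in(0,1)$ and $\kappa\ge1$, and let $0<\varepsilon<1/\kappa$. There is a $C_0$ such that, for every fixed rational $C_r\ge C_0$, the problem $\mathrm{Gap}(\kappa,1/\kappa-\varepsilon)$ is NP-hard. This holds for one-decision MDPs with stochastic transitions, one-hot reward features and a bounded number of actions, in each of the following cases:*

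*(i) the learner has one binary preference feature, $\delta=0$, and a fixed rational $C_c\ge2C_r$;*

*(ii) the learner has no preference features.*

The proof is in Appendix E. In case (ii), the learner's only reason to deviate from the demonstration is entropy.

## 6 Related Work

The model and the bi-level problem are from [1]. We know of no earlier approximation guarantee or hardness result for that problem. Other work on teaching IRL agents, such as [10, 11], aims to reduce the number of demonstrations.

Through (3), our problem is a form of bounded reward design. NP-hardness is known for policy teaching with limited incentives [12] and for budgeted reward shaping [14]. Hardness of approximation is known for admissible policy teaching [13]. With one decision and $\delta=0$, the problem also resembles assortment optimization under mixtures of logit models, which is hard to approximate [15]. These results make hardness plausible here. They concern other responses or other feasible sets, and they do not give the threshold $\Gamma$.

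Closest in spirit are results in which a simple rule is essentially the best efficient one. Examples are linear contracts in Bayesian contract design [16], of which Aware-Cvx is an analogue, and network design for selfish routing [17]. The factor $\kappa$ is resource augmentation in the style of [18].

Our proofs use several known tools. These are the hardness of Label Cover and its list-decoding analysis [6, 7, 8], the biased long code [19, 20], and the sharp inequality between Jeffreys' divergence and total variation (see [9]).

## 7 Conclusions and Outlook

For hard linear preferences, optimal teaching is a linear program [1]. For soft preferences with $L^1$ penalties, we showed that the best worst-case error of an efficient teacher is $\Gamma(B)/\kappa$ unless $\mathrm P=\mathrm{NP}$, and that one convex program attains it. Local search may improve on this teacher for particular instances, and $\alpha^*$ is a starting point that comes with a guarantee.

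We have not determined the threshold at a fixed $B$ when $\delta=0$ or when $d_c$ is bounded. Theorems 1 and 3 give only its limit as $B\to\infty$. The threshold for $L^p$ penalties with $p>1$ is also open.

## A List of Appendices

- Appendix B proves Propositions 1 and 2.
- Appendix C proves Theorem 1.
- Appendix D proves Theorem 2 and its corollaries.
- Appendix E proves Theorem 3.

## B Details for the Learner Model (Section 3)

### B.1 Proof of Proposition 1

The discounted state-action frequencies $z$ of policies form a compact convex set. On this set $\mu_r$ and $\mu_c$ are linear, and
$$H=-\sum_{s,a}z(s,a)\ln\frac{z(s,a)}{\sum_{a'}z(s,a')}$$
is continuous and concave. Hence maxima are attained and the minimax theorem applies below.

We have $J_\alpha=\min_{\beta\in[0,C_c]^{d_c}}\mathcal L_\beta$, where
$$\mathcal L_\beta=H+\langle\alpha,\mu_r\rangle-\langle\beta,\mu_c-\delta\rangle .$$
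By the minimax theorem, some $\beta$ satisfies $\max J_\alpha=\max\mathcal L_\beta$.

Put $r=\langle\alpha,\phi_r\rangle-\langle\beta,\phi_c\rangle$. The soft Bellman equations [2, 3],
$$Q^{\rm soft}(s,a)=r(s)+\gamma\,\mathbb E[V^{\rm soft}(s')\mid s,a],\qquad V^{\rm soft}(s)=\ln\sum_a e^{Q^{\rm soft}(s,a)},$$
have a solution because they define a contraction. Let $\pi_\alpha=\exp(Q^{\rm soft}-V^{\rm soft})$. For any policy $\pi$,
$$r(s)-\ln\pi(a|s)=V^{\rm soft}(s)-\gamma\,\mathbb E[V^{\rm soft}(s')\mid s,a]-\ln\frac{\pi(a|s)}{\pi_\alpha(a|s)} .$$
In the expected discounted sum under $\pi$, the value terms telescope to a constant. Therefore
$$J_\alpha(\pi)\le\mathcal L_\beta(\pi)=\max\mathcal L_\beta-K(\pi\|\pi_\alpha)=\max J_\alpha-K(\pi\|\pi_\alpha).$$
Any maximizer $\pi$ of $J_\alpha$ thus has $K(\pi\|\pi_\alpha)=0$ and equals $\pi_\alpha$. This proves (2).

(a) The objective of (1) equals $\min_{\|\alpha\|_\infty\le C}\,[J_\alpha(\pi)-\langle\alpha,\hat\mu\rangle]$. By the minimax theorem, its maximum is $J_\alpha(\pi_\alpha)-\langle\alpha,\hat\mu\rangle$ for some $\alpha$ in the box. Its value at $\pi$ is at most $J_\alpha(\pi)-\langle\alpha,\hat\mu\rangle$. By (2), this is at least $K(\pi\|\pi_\alpha)$ below the maximum.

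(b) Comparing $\pi^{\mathsf L}$ with $\pi^{\mathsf T}$ in (1) gives
$$F(\pi^{\mathsf L})-F(\pi^{\mathsf T})\ge C\|\mu_r(\pi^{\mathsf L})-\mu_r(\pi^{\mathsf T})\|_1\ge\langle\alpha,\mu_r(\pi^{\mathsf T})-\mu_r(\pi^{\mathsf L})\rangle .$$
So $J_\alpha(\pi^{\mathsf L})\ge J_\alpha(\pi^{\mathsf T})$, and (2) applies. ∎

### B.2 Proof of Proposition 2

The distribution of $s_0$ does not depend on the policy, so
$$\mu_r(\pi)-\mu_r(\pi')=h\sum_s(\nu_\pi-\nu_{\pi'})(s)\,\phi_r(s).$$
The vector $\nu_\pi-\nu_{\pi'}$ is $t$ times a difference of two distributions. This gives the bound $hDt$, and hence $|R(\pi)-R(\pi')|\le Mt$.

Draw an independent time $N\ge1$ with $\Pr(N=\tau)=\gamma^\tau/h$. Then $\Pr(N>\tau)=\gamma^\tau$, and $s_N$ has law $\nu_\pi$ under $\pi$. By the chain rule, the relative entropy between the laws of $(N,s_0,a_0,\dots,s_N)$ under $\pi$ and $\pi'$ is $K(\pi\|\pi')$. Data processing and Pinsker's inequality give
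$$K(\pi\|\pi')\ge \mathrm{KL}(\nu_\pi\|\nu_{\pi'})\ge2t^2 .$$

Finally, the set $\{s:\nu_\pi(s)>\nu_{\pi'}(s)\}$ has probabilities $x+t$ and $x$ under the two distributions, for some $x$. Data processing in both directions gives
$$K(\pi\|\pi')+K(\pi'\|\pi)\ge t\int_x^{x+t}\frac{dy}{y(1-y)} .$$
The integrand is convex and symmetric about $1/2$. The integral is therefore smallest at $x=(1-t)/2$, where it equals $4\operatorname{artanh}t$. ∎

## C Details for Aware-Cvx (Section 4)

**Proof of Theorem 1.** For two weight vectors $\alpha,\alpha'$, add inequality (2) for $\alpha$ at $\pi_{\alpha'}$ to inequality (2) for $\alpha'$ at $\pi_\alpha$. The terms involving $F$ cancel. With $t$ as in Proposition 2 for these two policies, we obtain
$$\langle\alpha-\alpha',\,\mu_r(\pi_\alpha)-\mu_r(\pi_{\alpha'})\rangle\ge4t\operatorname{artanh}t. \tag{4}$$
In particular, $t<1$.

Let $\|\alpha\|_\infty\le C_r$ and $\alpha'=\alpha^*$. The inner product with $\alpha$ in (4) is at most $C_rhDt=Bt$. The inner product with $\alpha^*$ equals $(\kappa B/M)\,(R(\pi_\alpha)-R(\pi_{\alpha^*}))$. Hence
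$$R(\pi_\alpha)-R(\pi_{\alpha^*})\le\frac{M}{\kappa B}\,(Bt-4t\operatorname{artanh}t)\le\frac{M\,\Gamma(B)}{\kappa}.$$
By Proposition 1(b) with $C=\kappa C_r$ and by Proposition 2, the learner earns at least $R(\pi_{\alpha^*})-M\sqrt{\xi/2}$. The theorem follows from (3). ∎

**Grid search.** Inequality (4) also gives $4t^2\le hDt\,\|\alpha-\alpha'\|_\infty$, so
$$|R(\pi_\alpha)-R(\pi_{\alpha'})|\le \tfrac14 MhD\,\|\alpha-\alpha'\|_\infty .$$
Thus the maximum in (3) is attained. For $C=C_r$, a grid with $\lceil B/(4\varepsilon)\rceil$ points per coordinate approximates it to within $\varepsilon M$.

## D Details for the Matching Lower Bound (Section 5.1)

A *Label Cover* instance consists of a biregular bipartite graph $(U,V,E)$, an alphabet $\Sigma$, and a map $f_{uv}:\Sigma\to\Sigma$ for each edge. A labeling $(i_u),(j_v)$ satisfies the edge $uv$ if $f_{uv}(i_u)=j_v$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

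**Fact** ([6, 7], in the regular form of [8]). *For every $\sigma>0$, it is NP-hard to distinguish instances of value $1$ from instances of value at most $\sigma$. The alphabet and the degrees depend only on $\sigma$, and one may take $|\Sigma|\ge1/\sigma$.*

### D.1 Constants

By continuity, we can choose rationals $t,\Delta\in(0,1)$ with
$$\kappa B\Delta\le B-4\operatorname{artanh}t,\qquad t\Delta>\Gamma(B)/\kappa-\varepsilon. \tag{5}$$
Choose $\xi\in(0,1)$, with $\sqrt\xi$ rational, so small that
$$(1-\xi)\,(t\Delta-3\sqrt\xi)>\Gamma(B)/\kappa-\varepsilon. \tag{6}$$
Set
$$p=\frac{1-t}2,\qquad m=1-(1-p)\Delta,\qquad\rho=\frac pm,\qquad\Lambda=3\kappa B+2 .$$
Since $m-p=(1-p)(1-\Delta)>0$, we have $\rho\in(0,1)$. Let $k\ge2$ be an integer such that $\rho k$ is an integer. Apply the Fact with a $\sigma$ for which
$$\kappa B\sqrt{\frac{\sigma}{\rho(1-\rho)}}\le\xi. \tag{7}$$
None of these constants depends on the Label Cover instance.

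### D.2 A Polytope of Outcome Distributions

Let $Y=\{1,\dots,k\}^\Sigma$, $X=V\times Y$ and $n=|X|$. The set of *outcomes* is $X_0=X\cup\{0\}$. The base distribution $P^\circ$ puts mass $m/n$ on each point of $X$ and mass $1-m$ on $0$. Write $\mathbf 1_0$ for the point mass at $0$, and $\mathrm{Unif}_v$ for the uniform distribution on $\{v\}\times Y$.

For $v\in V$ and $j\in\Sigma$, let $S_{vj}=\{(v,y):y_j\le\rho k\}$. We define two distributions:

- $G_{vj}$ is uniform on $S_{vj}$.
- $\bar G_{vj}$ puts mass $\Delta$ on $0$ and spreads mass $1-\Delta$ uniformly over $(\{v\}\times Y)\setminus S_{vj}$.

Because $p=m\rho$ and $(1-p)(1-\Delta)=m(1-\rho)$, for every $j$ we have
$$pG_{vj}+(1-p)\bar G_{vj}=m\,\mathrm{Unif}_v+(1-m)\mathbf 1_0. \tag{8}$$
The average of (8) over $v$ is $P^\circ$.

Let $q=(q_u)_{u\in U}$ be a family of distributions on $\Sigma\cup\{\bot\}$. With expectations over a uniform $v\in V$ and a uniform neighbor $u$ of $v$, define
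$$a_v(j)=\mathbb E_{u\sim v}\,q_u\big(f_{uv}^{-1}(j)\big),\qquad 
\Psi(q)=P^\circ+t\,\mathbb E_v\sum_{j\in\Sigma}a_v(j)\,(G_{vj}-\bar G_{vj}).$$
The map $\Psi$ is affine. Since $\sum_ja_v(j)\le1$ and $p+t=1-p$, identity (8) shows that $\Psi(q)$ is a probability distribution.

Put $\lambda(q)=t\,\mathbb E_v\sum_ja_v(j)$. Directly from the definition,
$$0\le\lambda(q)\le t,\qquad\Psi(q)(X)-m=\Delta\lambda(q),\qquad\Psi(q)(S)-P^\circ(S)\le\lambda(q)\quad\text{for all }S\subseteq X_0. \tag{9}$$

**Proposition 3.** *If the Label Cover instance has value at most $\sigma$, then for all $q$ and all $b\in[0,\kappa B]^{X_0}$,*
$$\langle b-\kappa B\mathbf 1_X,\ \Psi(q)-P^\circ\rangle\le\xi .$$

*Proof.* Let $I_j(y)$ be the indicator of $y_j\le\rho k$. We can write
$$G_{vj}-\bar G_{vj}=\Delta(\mathrm{Unif}_v-\mathbf 1_0)+\chi_{vj},$$
where $\chi_{vj}$ is supported on $\{v\}\times Y$ and
$$\chi_{vj}(v,y)=c\,\frac{I_j(y)-\rho}{|Y|},\qquad c=\frac1\rho+\frac{1-\Delta}{1-\rho}\le\frac1{\rho(1-\rho)} .$$
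The vector $b-\kappa B\mathbf 1_X$ is nonpositive on $X$ and nonnegative at $0$. Its inner product with $\mathrm{Unif}_v-\mathbf 1_0$ is therefore nonpositive. Its entries have absolute value at most $\kappa B$, so it remains to bound the $\chi$ terms in $L^1$.

For uniform $y\in Y$, the $I_j$ are independent with mean $\rho$. By Cauchy–Schwarz,
$$\Big\|\sum_ja_v(j)\chi_{vj}\Big\|_1\le c\sqrt{\rho(1-\rho)\sum_ja_v(j)^2}\le\sqrt{\frac{\max_ja_v(j)}{\rho(1-\rho)}} .$$
Label each $u$ at random according to $q_u$, replacing $\bot$ by any label. Label each $v$ by a maximizer of $a_v$. The expected fraction of satisfied edges is at least $\mathbb E_v\max_ja_v(j)$, so this quantity is at most $\sigma$. Jensen's inequality, $t\le1$ and (7) finish the proof. ∎

### D.3 The Teaching Instance

**Dynamics.** Let $\zeta=\xi/(4n)$. The action set is $X_0$.

- With probability $1-\zeta$, the process starts in a main state. There, action $x$ leads to an absorbing state $x$.
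- With probability $\zeta/|U|$ each, it starts in a state $u\in U$. There, a fixed surjection $X_0\to\Sigma\cup\{\bot\}$ maps the action to a symbol $i$, and the process moves to an absorbing state $(u,i)$.

The surjection exists because $n\ge2^{|\Sigma|}$. A policy determines an outcome distribution $P$ at the main state and symbol distributions $q=(q_u)$. Every pair $(P,q)$ arises in this way.

**Rewards.** The reward features are one-hot, with types indexed by $X_0$. The absorbing state $x\in X$ has type $x$, and every other state has type $0$. Let $w_x=1/(n+1)$ for $x\in X$ and $w_0=-1/(n+1)$. Then $\|w\|_1=1$, $D=2$, and
$$R(\pi)=R^\circ+M(1-\zeta)\,g,\qquad g:=P(X)-m, \tag{10}$$
where the rational number $R^\circ$ is the reward at $P=P^\circ$.

**Preferences.** We first show how to impose the penalty $\ell(P,q)^+$ for a rational affine function $\ell$. The discounted frequencies of the absorbing states are
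$$z(x)=h(1-\zeta)P(x),\qquad z(u,i)=h\zeta q_u(i)/|U|,$$
and they sum to $h$. We can therefore write $\ell=\sum_sc_s\,z(s)$, summing over absorbing states.

Take a positive integer $N\ge2\max_s|c_s|/C_c$. Add $N$ copies of the preference feature that equals $\frac12+\frac{c_s}{NC_c}\in[0,1]$ on each absorbing state $s$ and $0$ on start states. Give each copy the threshold $h/2$. Each has expectation $h/2+\ell/(NC_c)$, so their total penalty is exactly $\ell^+$.

Now let $\theta^*=\kappa B+\ln\frac{n(1-m)}m$, and compute a rational $\theta$ with $|\theta-\theta^*|\le\xi/2$. Using $|\ell|=\ell^++(-\ell)^+$, impose the total penalty
$$(1-\zeta)\Big[\big(\theta P(X)+|\theta|\big)+\Lambda\,\|P-\Psi(q)\|_1\Big].$$
The first term is nonnegative, so it equals its positive part. In total we use $2n+3$ affine functions, and their coefficients $c_s$ are polynomially bounded. The instance is thus built in polynomial time.

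### D.4 The Learner's Objective

For $\|\alpha\|_\infty\le C$, put $b=h(\alpha+C\mathbf 1)$. This vector ranges over $[0,B]^{X_0}$ when $C=C_r$, and over $[0,\kappa B]^{X_0}$ when $C=\kappa C_r$. Up to a term independent of the policy, $\langle\alpha,\mu_r\rangle=(1-\zeta)\langle b,P\rangle$.

The policy $\pi_\alpha$ is uniform at absorbing states, so we restrict attention to such policies. Absorbing states then contribute a constant to $H$. The Shannon entropy of $P$ equals
$$-\mathrm{KL}(P\|P^\circ)+P(X)\ln\frac{n(1-m)}m-\ln(1-m).$$
It follows that $J_\alpha/(1-\zeta)$ is the sum of a constant, the function
$$W_b(P,q)=\langle b-\kappa B\mathbf 1_X,\,P-P^\circ\rangle-\mathrm{KL}(P\|P^\circ)-\Lambda\|P-\Psi(q)\|_1,$$
and two error terms.

The first error term is $(\theta^*-\theta)P(X)$. The second is the entropy at the states $u$, which contributes between $0$ and $\frac{\zeta}{1-\zeta}\ln(n+1)$. Each varies by at most $\xi/2$ over all policies. Hence the pair $(P,q)$ of $\pi_\alpha$ satisfies
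$$W_b(P,q)\ge\max W_b-\xi. \tag{11}$$

### D.5 Proof of Theorem 2

**Value at most $\sigma$.** Let $b\in[0,\kappa B]^{X_0}$. Taking $P=P^\circ$ and every $q_u$ concentrated on $\bot$ shows that $\max W_b\ge0$.

For any pair $(P,q)$, Proposition 3 bounds the inner product in $W_b$ by $\xi+\kappa B\|P-\Psi(q)\|_1$. Since $\Lambda\ge\kappa B$, Pinsker's inequality gives $W_b(P,q)\le\xi-2g^2$. By (11), the policy $\pi_\alpha$ has $g\le\sqrt\xi$. By (3) and (10),
$$\mathrm{OPT}(\kappa C_r)\le\vartheta:=R^\circ+M(1-\zeta)\sqrt\xi .$$

**Value $1$.** Let $(i_u),(j_v)$ satisfy every edge. Put $S=\bigcup_vS_{vj_v}$ and $b=B\mathbf 1_S$. Then $P^\circ(S)=p$. Writing $\mathrm{kl}$ for the binary relative entropy, define
$$\Phi(x)=(B-\kappa B\Delta)\,x-\mathrm{kl}(p+x\,\|\,p),\qquad -p\le x\le1-p .$$
We have $\Phi''\le-4$. By (5), the derivative $\Phi'(t)=B-\kappa B\Delta-4\operatorname{artanh}t$ lies in $[0,B]$.

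Let $q^*_u$ be concentrated on $i_u$. Then $a_v$ is concentrated on $j_v$, and by (8),
$$P^*:=\Psi(q^*)=\mathbb E_v\big[(1-p)G_{vj_v}+p\,\bar G_{vj_v}\big].$$
The ratio $P^*/P^\circ$ equals $(1-p)/p$ on $S$ and $p/(1-p)$ elsewhere. So $\mathrm{KL}(P^*\|P^\circ)=\mathrm{kl}(p+t\|p)$. Also $P^*(S)-p=t$ and $P^*(X)-m=t\Delta$. Therefore
$$\max W_b\ge W_b(P^*,q^*)=\Phi(t).$$

Now let $(P,q)$ be the pair of $\pi_\alpha$. Write $x=P(S)-p$ and $\omega=\|P-\Psi(q)\|_1$. By (9),
$$x\le\lambda(q)+\omega\le t+\omega,\qquad g\ge\Delta\lambda(q)-\omega\ge\Delta x-2\omega .$$
Data processing gives $\mathrm{KL}(P\|P^\circ)\ge\mathrm{kl}(p+x\|p)$. Hence
$$\begin{aligned}
W_b(P,q)&\le Bx-\kappa Bg-\mathrm{kl}(p+x\|p)-\Lambda\omega\\
&\le\Phi(x)-(\Lambda-2\kappa B)\,\omega\\
&\le\Phi(t)+\Phi'(t)(x-t)-2(x-t)^2-(\kappa B+2)\,\omega\\
&\le\Phi(t)-2(x-t)^2-2\omega .
\end{aligned}$$
The last step uses $\Phi'(t)(x-t)\le B\omega$.

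By (11), we get $2(x-t)^2+2\omega\le\xi$. Consequently $g\ge\Delta x-2\omega\ge t\Delta-2\sqrt\xi$. Using (3), (10), (6) and $\zeta\le\xi$,
$$\mathrm{OPT}(C_r)-\vartheta\ge M(1-\zeta)(t\Delta-3\sqrt\xi)>M\big(\Gamma(B)/\kappa-\varepsilon\big).$$
The two cases give a reduction from the problem in the Fact to $\mathrm{Gap}(\kappa,\Gamma(B)/\kappa-\varepsilon)$. ∎

### D.6 Proofs of the Corollaries

**Corollary 1.** Theorem 1 gives the upper bound. Suppose that a polynomial-time teacher has error $e'<\Gamma(B)/\kappa$, and choose $e>0$ with $e'<e<\Gamma(B)/\kappa$. Run the teacher on an instance of $\mathrm{Gap}(\kappa,e)$. The learner with weight $\kappa C_r$ earns more than $\vartheta+(e-e')M$ in the YES case and at most $\vartheta$ in the NO case.

By Propositions 1(a) and 2, solving (1) to a small constant accuracy determines this reward to within $(e-e')M/3$. This decides $\mathrm{Gap}(\kappa,e)$ in polynomial time, so $\mathrm P=\mathrm{NP}$ by Theorem 2. ∎

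**Corollary 2.** Here $B=990$ and $\kappa=1$. Use the construction with $t=0.998$, $\Delta=0.986$ and $\sqrt\xi=0.001$. The first condition in (5) holds because
$$4\operatorname{artanh}t=2\ln999<13.86=B(1-\Delta).$$
The rescaled reward is $P(X)=m+g$, where $m=0.014986$. By Appendix D.5, its optimal value is at most $m+\sqrt\xi<0.02$ in one case and at least $m+t\Delta-2\sqrt\xi>0.99$ in the other. ∎

## E Details for Learners with at Most One Preference (Section 5.2)

**Constants.** Choose a rational $\eta\in(0,\varepsilon/7]$ and set
$$L=\lceil1/\eta\rceil,\qquad\Delta=\frac{1-4\eta}{\kappa},\qquad\sigma=\frac{\eta^2}{\kappa L}.$$
Take a Label Cover instance from the Fact in Appendix D. Note that $|\Sigma|\ge L$.

**The instance.** The start state is a uniform $u\in U$. The absorbing states are $0$ and the pairs $(v,j)\in V\times\Sigma$. Each pair has its own reward type, with weight $c=1/(|V||\Sigma|+1)$. All other states have type $0$, with weight $-c$. There are two kinds of action at $u$:

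- A *label action* $i\in\Sigma$ leads to $(v,f_{uv}(i))$ for a uniform neighbor $v$.
- A *list action* names a set $T_v\subseteq\Sigma$ of size $L$ for each neighbor $v$. With probability $\Delta$ it leads to $0$. Otherwise it leads to $(v,j)$ for a uniform neighbor $v$ and a uniform $j\in T_v$.

The number $A$ of these actions is the same for all $u$ and depends only on $\eta$ and $\kappa$. Choose $C_0$ so that $Ae^{1-\eta B}\le\eta$ whenever $C_r\ge C_0$.

We bias the learner towards list actions by an amount $\theta\in[(1-2\eta)B,\ (1-2\eta)B+1]$.

- In case (i), give each state $(v,j)$ an absorbing twin of the same reward type, and let $\phi_c$ indicate the twins. Label actions are diverted to the twin with probability $(1-2\eta)\,2C_r/C_c$. They then incur the penalty $\theta=(1-2\eta)B$.
- In case (ii), repeat each list action $N=\lceil e^{(1-2\eta)B}\rceil$ times, and let $\theta=\ln N$. The number $N$ is a constant.

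Define $b$ from $\alpha$ as in Appendix D.4. Let $Q_u(a)$ be the expected value of $b$ at the type of the state reached by action $a$. In both cases, after merging repeated actions,
$$\pi_\alpha(a|u)\propto\exp\big(Q_u(a)+\theta\cdot\mathbf 1[a\text{ is a list action}]\big).$$
Moreover, $R(\pi)=R^\circ+M\Delta\Pr_\pi(\text{label action})$, where $R^\circ$ is the reward of always taking a list action.

**Value $1$.** Take a labeling that satisfies all edges. Let $b=B$ on the pairs $(v,j_v)$ and $b=0$ elsewhere. The action $i_u$ has $Q_u=B$, and every list action has $Q_u\le B/L\le\eta B$. The probability of a list action is therefore at most $Ae^{\eta B+\theta-B}\le Ae^{1-\eta B}\le\eta$. Hence
$$\mathrm{OPT}(C_r)\ge R^\circ+M\Delta(1-\eta).$$

**Value at most $\sigma$.** Let $b$ have entries in $[0,\kappa B]$. For each $v$, let $T_v$ consist of $L$ labels with the largest values $b(v,j)$. Call $u$ *exceptional* if some label $i$ has $f_{uv}(i)\in T_v$ for more than a fraction $\eta/\kappa$ of the neighbors $v$.

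Give each exceptional $u$ such a label, and give each $v$ a uniform label from $T_v$. In expectation, this satisfies at least a fraction $\eta/(\kappa L)$ of the edges at each exceptional vertex. So the fraction of exceptional vertices is at most $\sigma\kappa L/\eta=\eta$.

Fix a vertex $u$ that is not exceptional. Let $\bar b\le\kappa B$ be the average of $b(v,j)$ over its neighbors $v$ and over $j\in T_v$. A label outside $T_v$ has value at most the average over $T_v$. Every label action therefore has
$$Q_u\le\bar b+(\eta/\kappa)\,\kappa B=\bar b+\eta B .$$
The list action $(T_v)_v$ has
$$Q_u+\theta\ge(1-\Delta)\bar b+(1-2\eta)B\ge\bar b+2\eta B .$$
So the probability of a label action at $u$ is at most $Ae^{-\eta B}\le\eta$. Including the exceptional vertices, we obtain
$$\mathrm{OPT}(\kappa C_r)\le\vartheta:=R^\circ+2\eta M\Delta .$$

The bounds in the two cases differ by $M\Delta(1-3\eta)>M(1-7\eta)/\kappa\ge M(1/\kappa-\varepsilon)$. This proves Theorem 3. ∎
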